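# Time and Memory for Black Box Gradients of Limit Cycles and Evolutions

Claude

*Autonomous unpublished manuscript*

**Abstract** At an attracting fixed point, a reduced gradient can be computed with a few stored vectors for a bounded multiple of the simulation cost. We determine what remains of this when the iteration approaches a cycle of period $T$. We admit all adaptive and randomized methods that access the iteration step through values, tangents and adjoints. Their memory is an arbitrary bit string with room for about $s$ states.

Fix the contraction per period and the tolerance, and let the number $n$ of design variables be at most the state dimension. Suppose a method makes $RT$ calls and thereby saves a fixed fraction of the work of binomial checkpointing. We prove that on some smooth problem the expected squared cosine between its output and the gradient is $O((1+R)/n)$. For $n$ above a constant, the optimal number of calls is therefore of order $T\min(n,r)$, where $r$ is the least integer with $\binom{s+r}{s}\ge T$. For evolutions of $T$ steps with $n\ge 48T^2$ the binomial count is exactly optimal.

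The upper bounds use two more vectors than the lower bounds allow, and more bits per vector. The ratio of the bit counts tends to one as the length scale of the nonlinearity tends to zero. In high dimension, no black box method keeps both its time factor and its memory factor below order $\log T$.

**Keywords.** algorithmic differentiation, piggyback adjoint, limit cycle, binomial checkpointing, time–memory trade-off, randomized gradient estimate, oracle lower bound.

## 1 Introduction

Suppose a simulation code advances a state vector by

$$z_{k+1}=H(z_k,x),\qquad z_0=0,\qquad H:\mathbb R^l\times\mathbb R^n\to\mathbb R^l, \tag{1}$$

and the iterates approach a cycle $a_0(x),\dots,a_{T-1}(x)$. The flow past a pitching airfoil is a typical example. Given a scalar response $f$, we want the gradient at the current design $x=0$ of the reduced function

$$\varphi(x)\equiv\sum_{t=0}^{T-1}f(a_t(x),x). \tag{2}$$

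Throughout, $n\le l$ and norms are Euclidean. The *phase* $t$ is read modulo $T$.

**Assumption AC: Attracting Cycle**
Let $0<\rho<1$, $0<\delta<1$ and $\lambda\equiv\rho^{1/T}$. The functions $H$ and $f$ are continuously differentiable. At $x=0$ there is a cycle $a_0,\dots,a_{T-1}$ in the closed unit ball with $\|a_0\|\le\delta/2$. There are weights $\omega_t\ge0$ with $\sum_t\omega_t\le2$ such that, for $x=0$ and $\|z-a_t\|\le\delta$,

$$\|H_z\|\le\lambda,\qquad \|H_x\|,\ \|f_z\|,\ \|f_x\|\le\omega_t ,$$

and these four derivatives are Lipschitz in $z$ on that ball with constant $\omega_t/\delta$. ∎

The implicit function theorem for the period map shows that $\varphi$ is differentiable near $0$. For an integer $K\ge1$, running $K$ revolutions reduces the state error by the factor $\rho^K$. So $KT$ steps are the simulation cost that belongs to the tolerance

$$\varepsilon\equiv\rho^K/2 .$$

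For $T=1$, Griewank and Faure [GF02], building on Christianson [Chr94], showed that the adjoint can be iterated alongside the state. This piggyback iteration has the same contraction factor and needs no record of earlier iterates. They contrast it with evolutions, whose whole trajectory enters the adjoint. A cycle lies between the two cases. Its states recur indefinitely, but they arrive in the wrong order for the adjoint. We ask whether any method can keep the low memory and the low cost of the piggyback iteration when $T$ is large.

### Checkpointing and its Alternatives

The standard remedy is the binomial checkpointing of Griewank [Gri92]. For integers $s\ge1$ and $L\ge0$ define

$$\tau(L,s)\equiv\sum_{j\ge1}\Big(L-\tbinom{s+j-1}{s}\Big)_+ ,\qquad \tau\equiv\tau(T,s),\qquad r\equiv\min\Big\{j:\tbinom{s+j}{s}\ge T\Big\}. \tag{3}$$

Then $\tau=rT-\binom{s+r}{s+1}$. We use the following result of [GW00]. With $s$ stored states, including the initial one, and one working state, a sequence of $T$ steps can be reversed by $\tau$ plain steps and $T$ adjoint steps. Both $s$ and $r$ can be taken of order $\log T$.

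From now on $T\ge2$. The sum defining $\tau$ has exactly $r$ positive terms. They form a concave sequence that starts at $T-1$ and ends at a value of at least $1$. Hence

$$\tfrac12 rT\le\tau\le rT,\qquad \tau+T\le T^2,\qquad \tau(L,s)\ge\tau-r(T-L)\quad(0\le L\le T). \tag{4}$$

Binomial schedules are known to be optimal among checkpoint schedules [GPR96, GW00]. That statement presupposes that the memory holds copies of states and that one adjoint vector is carried backwards through all steps. A gradient method need do neither. It may store coded combinations of states, preaccumulate sketches of Jacobians, or combine tangents with adjoints collected during different revolutions. It may also return a random estimate, as in [TO18, BPS+22]. We know of no earlier lower bound that covers these possibilities.

### Black Box Methods

A *sweep* takes any point $(z,x)$, any direction $(\dot z,\dot x)$ and any weights $(\bar z,\bar y)$. It returns the exact value of $(H,f)$, its tangent in that direction, and its adjoint for those weights.

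**Assumption BM: Bounded Memory**
The method makes at most $Q$ sweeps and retains $M$ bits between them, starting from a fixed content. The arguments of sweep $k$ are functions of $k$, the memory and a random seed. The next memory content is a function of these and of the reply. The output $\hat g\in\mathbb R^n$ is a function of the seed and of all replies. All these functions are measurable and otherwise arbitrary. ∎

Thus arithmetic, the seed and the assembly of the output are free. We call a method *accurate* if $\|\hat g-\varphi'(0)\|\le\varepsilon$ with probability at least $2/3$ on every problem of the class.

The number of bits that one state occupies lies, for our purposes, between

$$B_-\equiv l\log_2\frac1{4\delta}-\log_2\big(4lK^2T^5\big)\qquad\text{and}\qquad B_+\equiv l\log_2\frac{C_\rho\,nKT}{\varepsilon\delta}. \tag{5}$$

Here and below $C_\rho$ denotes constants depending only on $\rho$. The ratio $B_+/B_-$ tends to $1$ as $\delta\to0$ with the other parameters fixed. For $\delta=1/8$ and large $l$ it is of order $\log(nKT/\varepsilon)$. In all lower bounds we assume

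$$B_->0\qquad\text{and}\qquad d\equiv\min\big(n,\lfloor l/K\rfloor\big)\ge1 . \tag{6}$$

Table 1 lists the resulting bounds for accurate methods. They follow from a threshold theorem: a method that stays a fixed fraction below $K\tau$ sweeps achieves an expected squared cosine of only $O((1+Q/T)/d)$ with the gradient.

**Table 1:** Sweeps for an accurate gradient ($K=1$ for evolutions)

| Problem | Necessary with $(s+1)B_-$ bits | Sufficient with $(s+3)B_+$ bits |
|---|---|---|
| Cycle, $d\ge12$ | $K\tau/(1+48Kr/d)$ | $(K+C_\rho)\min\{\tau+2T,\,(n+1)T\}$ |
| Evolution, $n\ge12$ | $\tau/(1+48r/n)$ | $\min\{\tau+T,\,nT\}$ |
| Evolution, $n\ge48T^2$ | $\tau+T$ | $\tau+T$ |

### Related Lower Bounds

Oracle lower bounds without memory restrictions are known for linear systems and fixed points; see [DEM26, JR26] and the references there. From this literature we take the use of partly revealed random orthogonal matrices, as in [DEM26, Theorem 3.1].

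The reduction from arbitrary memory contents to pebble games comes from cryptography [DNW05, DKW11]. There the reversal of a chain is known as hash sequence traversal [CJ02]. Our Proposition 4 adapts that reduction.

The reduction alone does not bound the cost of a gradient, because Jacobian products can be associated in any order. The forward mode, for example, reverses nothing. The main new ingredient is Proposition 2, which limits what can be learned from Jacobian products taken out of order.

### Preview of Contents

Section 2 gives the upper bounds. Section 3 proves the inequality on the order of Jacobian products. In Section 4 we construct the hard cycles and show that a small memory can hold only a few of their states. Section 5 counts the sweeps that this forces. Section 6 contains the threshold theorem and its consequences, including one for piggyback iterations. Section 7 treats finite evolutions, and Section 8 summarizes the results and their limits.

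## 2 Direct and Adjoint Evaluation on a Cycle

The methods in this section are standard. We only need to account for truncation and finite precision.

**Proposition 1 (Sufficient Work and Memory)**
*Under Assumption **AC** there is an accurate deterministic method with $(s+3)B_+$ bits and at most $(K+C_\rho)\min\{\tau+2T,(n+1)T\}$ sweeps.*

**Proof** All stored vectors will have norm at most $C_\rho$. We round them to an $\eta$-net, which takes $l\log_2(C_\rho/\eta)$ bits per vector.

First run (1) with rounding for $K'$ revolutions. The distance $e_k$ to the cycle satisfies $e_{k+1}\le\lambda e_k+\eta$, and $1-\lambda\ge(1-\rho)/T$. For the $\eta$ chosen below it never exceeds $\delta$. The final point $\hat z_0$ and its rounded successors $\hat z_1,\dots,\hat z_{T-1}$ lie within $\theta\delta$ of $a_0,\dots,a_{T-1}$, where

$$\theta=\rho^{K'}+\frac{\eta T}{(1-\rho)\delta}.$$

The chain rule and the Neumann series give

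$$\varphi'(0)=\sum_{t=0}^{T-1}\Big[f_x(a_t)+\sum_{j=-\infty}^{t-1}f_z(a_t)H_z(a_{t-1})\cdots H_z(a_{j+1})H_x(a_j)\Big]. \tag{7}$$

For $i\ge0$, the terms with $-iT\le j<-(i-1)T$ have total norm at most $4\rho^{i-1}$. Replacing each $a_t$ by $\hat z_t$, one factor at a time, changes them by at most $4(2i+4)\theta\rho^{i-2}$. So making this replacement throughout (7) and keeping only $i<K'$ causes an error of at most $C_\rho\theta$.

The truncated sum is obtained from $\bar z=0$, $\bar x=0$ by $K'$ backward passes through $\hat z_{T-1},\dots,\hat z_0$ with the updates

$$\bar x\leftarrow\bar x+\bar zH_x+\bar yf_x,\qquad \bar z\leftarrow\bar zH_z+\bar yf_z .$$

Here $\bar y=1$ in the first pass and $\bar y=0$ afterwards. With a binomial schedule, each pass takes $\tau+T$ sweeps and $s+3$ vectors.

Alternatively, each component of the same sum is obtained by $K'$ tangent passes starting from the stored $\hat z_0$. This takes $nK'T$ sweeps in all and four vectors.

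In either case there are $O(nK'T)$ roundings of derivative vectors, and each changes the result by at most $C_\rho\eta$. It suffices to take $K'=K+C_\rho$ and $\eta=\varepsilon\delta/(C_\rho nKT)$ with large enough constants. ∎

## 3 The Order of Jacobian Products

In this section memory is unlimited. Let $U_0,\dots,U_{N-1}$ be independent Haar distributed orthogonal $d\times d$ matrices. For a fixed unit vector $u$ put

$$g\equiv U_0^T\,U_1^T\cdots U_{N-1}^T\,u .$$

A deterministic procedure adaptively requests at most $q$ products $U_jv$ or $U_j^Tv$. We call $j$ the *level* of the request. Let $L$ be the length of the longest strictly decreasing subsequence of the requested levels.

**Proposition 2 (Order Inequality)**
*There is a random variable $\alpha\in[0,1]$ such that*

$$\mathbb E\big[\alpha\,(N-L)\big]\le\frac{4q}{d}\qquad\text{and}\qquad \mathbb E\,\langle g,e\rangle^2\le\mathbb E\,\alpha+\frac2d \tag{8}$$

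*for every vector $e$ with $\|e\|\le1$ that is a function of the replies.*

**Proof** Write $V_j=U_j^T$, $g_N=u$ and $g_j=V_jg_{j+1}$, so that $g=g_0$.

*Step 1: the available information.* At any time $V_j$ is known on a subspace $S_j$. A request for $V_jv$ adds $v$ to $S_j$, and a request for $V_j^Tv$ adds the reply. Whenever $\dim S_j$ exceeds $d/2$, we reveal all of $V_j$ together with that reply and set $S_j=\mathbb R^d$. At the end, therefore,

$$\sum_j\dim S_j\le2q. \tag{9}$$

Let $\mathcal F_k$ be the information revealed after $k$ requests. Let $P_j$ be the orthogonal projector onto $S_j$, and put $W_j=V_jP_j$. A superscript $k$ indicates the time where necessary.

Given $\mathcal F_k$, the $V_j$ are independent, and $V_j-W_j$ is a Haar distributed isometry from $S_j^\perp$ onto $(V_jS_j)^\perp$. This follows by induction on $k$. The next request is determined by $\mathcal F_k$, and conditioning a Haar isometry on the image or preimage of a given vector leaves it Haar on the orthogonal complement.

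Hence the conditional means $m_j=\mathbb E[g_j\mid\mathcal F_k]$ satisfy $m_j=W_jm_{j+1}$. With $\alpha_j=\|m_j\|^2$ we have

$$\alpha_0\le\alpha_1\le\dots\le\alpha_{N-1}\le1. \tag{10}$$

Initially all these numbers vanish. We define $\alpha$ as the final value of $\alpha_0$.

*Step 2: the conditional covariance.* We claim that at all times

$$\Sigma_j\equiv\operatorname{Cov}(g_j\mid\mathcal F_k)\preceq\tfrac2d\,I. \tag{11}$$

This holds for $j=N$. The two terms in

$$g_j-m_j=W_j(g_{j+1}-m_{j+1})+(V_j-W_j)g_{j+1}$$

are conditionally uncorrelated. If $S_j=\mathbb R^d$, the second vanishes. Otherwise its covariance is at most $(I-W_jW_j^T)/(d-\dim S_j)$, and $d-\dim S_j\ge d/2$. In both cases

$$\Sigma_j\preceq W_j\Sigma_{j+1}W_j^T+\tfrac2d\,(I-W_jW_j^T).$$

This proves (11) by downward induction. The case $j=0$ at the final time gives the second assertion in (8).

*Step 3: gains from requests at higher levels.* Let $i_k$ be the level of request $k$, and let $\Delta_k$ denote the change caused by its reply. Each $m_j$ is a martingale, so

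$$\mathbb E[\Delta_k\alpha_j\mid\mathcal F_{k-1}]=\mathbb E\big[\|\Delta_km_j\|^2\mid\mathcal F_{k-1}\big].$$

If $j>i_k$ then $\Delta_km_j=0$. If $j<i_k$ then $W_j$ does not change, and $\|\Delta_km_j\|=\|P_j^{k-1}\Delta_km_{j+1}\|$.

Fix $j$. The differences $D_h=P_j^h-P_j^{h-1}$ are mutually orthogonal projectors, and $D_h$ is $\mathcal F_h$-measurable. Orthogonality of martingale increments and (11) give

$$\mathbb E\Big[\sum_{k>h}\|D_h\Delta_km_{j+1}\|^2\,\Big|\,\mathcal F_h\Big]\le\operatorname{tr}\big(D_h\Sigma^h_{j+1}\big)\le\tfrac2d\operatorname{rank}D_h .$$

Since $P_j^{k-1}=\sum_{h<k}D_h$, summing over $h$ and $j$ and using (9) yields

$$\mathbb E\sum_k\sum_{j<i_k}\|\Delta_km_j\|^2\le\frac{4q}{d}. \tag{12}$$

*Step 4: a potential.* We maintain a set $\mathcal L$ of levels by the rule of patience sorting [AD99]. Initially $\mathcal L$ is empty. When level $i$ is requested, and before the reply arrives, remove the largest element of $\mathcal L$ not exceeding $i$, if there is one. Then insert $i$.

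This update preserves the rank, counted from the top, of every element that stays. By induction, the $p$-th largest element of $\mathcal L$ ends a strictly decreasing subsequence of length $p$. Thus $|\mathcal L|\le L$.

Now consider

$$Y\equiv\sum_{0\le j<N,\ j\notin\mathcal L}\alpha_j ,$$

which starts at zero. By (10), an update of $\mathcal L$ cannot increase $Y$. The updated set is $\mathcal F_{k-1}$-measurable and contains $i_k$. The reply therefore increases $Y$, in conditional expectation, by at most the conditional expectation of $\sum_{j<i_k}\|\Delta_km_j\|^2$.

By (12), the final value of $Y$ has expectation at most $4q/d$. By (10), that value is at least $\alpha(N-L)$. ∎

The reverse mode has $L=N$ and finds $g$ with $q=N$ products. Carrying $R$ random orthonormal tangents forward together has $L=1$ and $q=RN$, and captures the fraction $R/d$ of $\|g\|^2$ on average. By (8), no procedure with $L\le N/2$ improves on the second strategy by more than a constant factor.

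## 4 Random Cycles and their Live Phases

Choose a maximal subset of the closed unit ball of $\mathbb R^l$ that contains $0$ and has mutual distances at least $4\delta$. Comparing volumes shows that it has at least $(4\delta)^{-l}$ points. Let $\mathcal A$ be the set of its nonzero points. Put $a_0=0$, and draw $a_1,\dots,a_{T-1}$ from $\mathcal A$ uniformly without replacement.

Independently, draw the matrices $U_j$ of Section 3 with $N=KT$. Write each level as $j=iT+t$ with $0\le i<K$ and $0\le t<T$. We call $i$ its block and $t$ its phase.

Split the first $Kd$ coordinates of $z$ into blocks $z^{(0)},\dots,z^{(K-1)}\in\mathbb R^d$. Define linear maps $A_t$ and a linear form $c$ by

$$\begin{aligned}
(A_tz)^{(i)}&=\lambda\,U_{iT+t}\,z^{(i)} &&(t<T-1,\ i<K),\\
(A_{T-1}z)^{(i+1)}&=\lambda\,U_{iT+T-1}\,z^{(i)} &&(i<K-1),\\
c\,z&=\lambda\,u^TU_{KT-1}\,z^{(K-1)} .
\end{aligned}$$

All other components of $A_tz$ are zero. Let $E_0:\mathbb R^n\to\mathbb R^l$ copy the first $d$ design variables into block $0$, and let $E_t=0$ for $t\ne0$.

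Let $\chi$ be a smooth radial cutoff that equals $1$ for $\|z\|\le1$ and $0$ for $\|z\|\ge2$. Set

$$\begin{aligned}
H(z,x)&=\sum_{t=0}^{T-1}\chi\Big(\frac{z-a_t}{\delta}\Big)\big[a_{t+1}+A_t(z-a_t+E_tx)\big],\\
f(z,x)&=\chi\Big(\frac{z-a_{T-1}}{\delta}\Big)\,c\,(z-a_{T-1}).
\end{aligned}\tag{13}$$

At most one summand is nonzero at any point. Assumption **AC** holds with $\omega_0=\omega_{T-1}=1$ and all other weights zero. For $\|x\|\le1$, the derivatives of order $p$ are $O(\delta^{-p})$ uniformly in $z$, $l$ and $T$. So the family with $\delta=1/8$ is uniformly smooth.

The product $\Phi=A_{T-1}\cdots A_0$ shifts blocks upwards, and $\Phi^K=0$. For small $x$, the point $a_0(x)$ solves $a_0(x)=\Phi(a_0(x)+E_0x)$. Hence $a_0(x)+E_0x=\sum_{i<K}\Phi^iE_0x$. Following the last block up to phase $T-1$ gives

$$\varphi'(0)=\rho^K\,(g^T,0),\qquad \|\varphi'(0)\|=\rho^K=2\varepsilon . \tag{14}$$

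From now on, probabilities refer to this random problem and to the seed. We write $\cos$ for the cosine of the angle between $\hat g$ and $\varphi'(0)$, taken as zero if $\hat g=0$.

### Descending Chains

A sweep at $(z,x)$ *hits* phase $t$ if $\|z-a_t\|<2\delta$. It hits at most one phase, and if it hits none its reply is zero.

A *descending chain* of length $L$ consists of sweeps $k_1<\dots<k_L$ and levels $j_1>\dots>j_L$ such that sweep $k_p$ hits the phase of $j_p$. Let $L_*$ be the greatest length of such a chain.

**Proposition 3 (Correlation and Chain Length)**
*Suppose a method with at most $Q$ sweeps and any amount of memory satisfies $KT-L_*\ge D>0$ outside an event of probability at most $1/l$. Then*

$$\mathbb E\cos^2\le\frac1d\Big(3+\frac{12KQ}{D}\Big). \tag{15}$$

**Proof** Condition on the seed and on the points $a_t$. By (13), a sweep that hits $t$ can be answered from at most three products for each of the $K$ levels of phase $t$. One product serves for the value, one for the tangent and one for the adjoint.

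All arguments of these products are known before the sweep is answered. We may therefore request them in nondecreasing order of level. A strictly decreasing subsequence then uses each sweep at most once, so its length is at most $L_*$.

Apply Proposition 2 with $q=3KQ$, and average over the seed and the points. This gives $\mathbb E[\alpha(KT-L_*)]\le12KQ/d$. Hence $\mathbb E\alpha\le12KQ/(dD)+1/l$. The second part of (8), together with (14) and $d\le l$, proves (15). ∎

### What the Memory Can Hold

Call a phase $t\in\{1,\dots,T-1\}$ *live at time $k$* if, among the sweeps $k,k+1,\dots$, one hits $t$ before any hits $t-1$. The method will then locate $a_t$ without first recomputing it. This definition makes no reference to how the memory is organized.

**Proposition 4 (Few Live Phases)**
*Under Assumption **BM**, let $M\le(s+1)B_-$ and $Q\le KT^2$. With probability at least $1-1/l$, no phase is live at time $1$ and at most $s$ phases are live at any one time.*

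**Proof** We may assume $Q\ge1$. Fix the seed, the matrices $U_j$ and a time $k$. Suppose at least $h$ phases are live at time $k$, and select $h$ of them. We claim that $(a_1,\dots,a_{T-1})$ is determined by the following data:

1. the memory content before sweep $k$;
2. the selected phases, each with the number of the first sweep from $k$ on that hits it;
3. the points $a_t$ of the other phases.

To see this, run the method from sweep $k$. At a listed sweep, the selected point is the unique element of $\mathcal A$ at distance less than $2\delta$ from the argument, so it becomes known. An unlisted sweep can hit only a point that is already known. In both cases we can tell which phase $t$ is hit, if any.

The reply depends only on $a_t$, $a_{t+1}$ and the fixed matrices. If $t+1$ is selected, then liveness implies that it has already been hit. So $a_{t+1}$ is known in every case, and the run can continue. This proves the claim.

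There are at most $2^M(QT)^h$ possibilities for items 1 and 2. Let $\nu=|\mathcal A|$. The number of possibilities for item 3, divided by the number of all tuples, is at most $(\nu-T+2)^{-h}$. Since $B_->0$, we have $\nu-T+2\ge\frac12(4\delta)^{-l}$. The probability that at least $h$ phases are live at time $k$ is therefore at most

$$2^M\beta^h,\qquad \beta\equiv2QT(4\delta)^l\le\frac{2^{-B_-}}{2lQ}.$$

For $k=1$ the memory content is fixed, and the factor $2^M$ can be omitted. The total probability of failure is thus at most $\beta+Q\,2^M\beta^{s+1}\le1/l$. ∎

## 5 The Cost of a Descending Chain

An arbitrary method may abandon live phases, skip phases or interleave its recomputations. We therefore prove the binomial count directly from the definition of liveness.

**Proposition 5 (Binomial Count)**
*Suppose at most $s$ phases are live at any one time. Let $0\le k_0<k_1<\dots<k_L$, and let the sweeps $k_1,\dots,k_L$ hit phases $t_1>\dots>t_L$. Then $k_L-k_0\ge\tau(L,s)$. If $k_0=0$ and no phase is live at time $1$, then $k_L\ge\tau(L,s)+L$.*

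**Proof** For the first assertion, replace the sweeps up to $k_0$ by $T$ fictitious earlier sweeps that hit $0,1,\dots,T-1$ in order. This does not affect liveness after time $k_0$. For the second assertion no replacement is made. In both cases every hit of a phase $t\ge1$ is now preceded by a hit of $t-1$.

*Step 1: a tree.* Define the parent of a hit of $t\ge1$ as the latest earlier hit of $t-1$. Make all hits of phase $0$ children of an extra root. Retain only $k_1,\dots,k_L$ and their ancestors, and order siblings by time.

A descendant has both a later time and a larger phase than its ancestor. So the leaves are exactly $k_1,\dots,k_L$.

They also occur in this order in the tree. Indeed, for $p<p'$ the ancestor of $k_p$ at phase $t_{p'}$ precedes $k_{p'}$. The parent map is nondecreasing on the hits of each phase, so this order persists up to the node where the two paths separate.

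*Step 2: a code.* Follow the path from the root to the leaf $k_p$. At each inner node, write one letter $\mathsf a$ for every child earlier than the child taken. Then write one letter $\mathsf b$ if that node also has a later child.

The words of two leaves differ where their paths separate, so no word is a prefix of another. Let $e_p$ be the number of letters $\mathsf a$ in the word of $k_p$.

Each letter $\mathsf a$ belongs to a subtree that starts at a phase of at most $t_p$ and contains an earlier leaf, whose phase exceeds $t_p$. That subtree must contain a hit of $t_p$. These subtrees are disjoint and do not contain $k_p$. So phase $t_p$ is hit at least $e_p+1$ times up to time $k_L$, and at most one of these hits is fictitious. Since the phases $t_p$ are distinct, both assertions follow once we show

$$\sum_pe_p\ge\tau(L,s). \tag{16}$$

*Step 3: each word has at most $s$ letters $\mathsf b$.* The root contributes at most one such letter, which settles the case $t_p=0$. Let $t_p\ge1$.

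Call an edge from a hit $h'$ to its child $h''$ *crossing* if $h'<k_p\le h''$. By the definition of a parent, the phase $t$ of $h''$ is then live at time $k_p$. Moreover, $h'$ is the last hit of $t-1$ before $k_p$. Crossing edges with different parents therefore give different live phases.

Suppose an ancestor $h$ of $k_p$, other than the root, contributes a letter $\mathsf b$. A later child of $h$ leads to a leaf later than $k_p$, and the path from $h$ to that leaf contains a crossing edge. For different $h$ these paths are disjoint.

The edge into $k_p$ is also crossing. Its parent has no later child, since such a child would lead to a later leaf of phase at least $t_p$. So this parent lies on none of the paths just found.

There are at most $s$ live phases. Hence at most $s-1$ ancestors other than the root contribute a letter $\mathsf b$, and the word has at most $s$ of them.

*Step 4: counting.* A word with $e_p<j$ can be extended to one with exactly $j-1$ letters $\mathsf a$ and $s$ letters $\mathsf b$. No word is a prefix of another, so the extensions are distinct. Thus at most $\binom{s+j-1}{s}$ leaves have $e_p<j$, and

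$$\sum_pe_p=\sum_{j\ge1}\#\{p:e_p\ge j\}\ge\sum_{j\ge1}\Big(L-\tbinom{s+j-1}{s}\Big)_+ .$$

This is (16). ∎

## 6 The Threshold and its Consequences

**Theorem 1 (Binomial Threshold)**
*Assume (6), and let a method satisfy Assumption **BM** with $M\le(s+1)B_-$ and $Q<K\tau$. On the random problem (13), which satisfies Assumption **AC**,*

$$\mathbb E\cos^2\le\frac1d\Big(3+\frac{12\,rKQ}{K\tau-Q}\Big). \tag{17}$$

*In particular, if $Q\le(1-\gamma)K\tau$ with $0<\gamma<1$, then*

$$\mathbb E\cos^2\le\frac1d\Big(3+\frac{24\,Q}{\gamma T}\Big). \tag{18}$$

**Proof** By (4) we have $Q\le KT^2$. So the conclusion of Proposition 4 holds with probability at least $1-1/l$. Assume that it holds, and take a longest descending chain.

Split the chain according to the blocks of its levels. This gives $K$ consecutive pieces, possibly empty, of lengths $L_i\le T$. Within each piece the phases strictly decrease.

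Apply Proposition 5 to each nonempty piece. For $k_0$ take the last sweep of the preceding nonempty piece, or $0$ for the first. With (4) we obtain

$$Q\ge\sum_i\tau(L_i,s)\ge K\tau-r\,(KT-L_*).$$

Proposition 3 with $D=(K\tau-Q)/r$ now gives (17). Inequality (18) follows from $\tau\ge rT/2$. ∎

Since these bounds are averages over problems, for each method they also hold on at least one fixed problem.

**Corollary 1 (Necessary Work)**
*Assume (6) with $d\ge12$. Every accurate method with at most $(s+1)B_-$ bits has*

$$Q\ge\frac{K\tau}{1+48Kr/d}. \tag{19}$$

**Proof** By (14), an error of at most $\varepsilon$ implies $\cos^2\ge3/4$. For an accurate method and $d\ge12$ we therefore have

$$\mathbb E\cos^2-\frac3d\ge\frac12-\frac14=\frac14. \tag{20}$$

If $Q\ge K\tau$ there is nothing to prove. Otherwise (17) gives $K\tau-Q\le48rKQ/d$. ∎

We compare this with Proposition 1, keeping in mind the two memory budgets. For fixed $K$ and $\rho$ and for $n\ge24K$, we have $d\ge n/(2K)\ge12$. Both bounds are then of order

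$$T\min(n,r).$$

So no mixture of the two modes improves on the better pure mode by more than a constant factor.

If instead $\rho$ is fixed while $K\to\infty$, $r\to\infty$ and $Kr/d\to0$, both bounds are $(1+o(1))K\tau$. The price of reversal must then be paid on every revolution, although the same $T$ Jacobians keep recurring.

**Corollary 2 (Logarithmic Growth is Necessary)**
*Assume (6). Suppose an accurate method with at most $(s+1)B_-$ bits costs at most $R$ simulations, that is $Q\le RKT$, where $R\ge1$ is an integer. If $d\ge192RK$, then*

$$T\le\binom{s+4R}{s},\qquad\text{and hence}\qquad s+4R\ge\log_2T,\qquad s+1\ge T^{1/(4R)} .$$

**Proof** By (4) and (19), $r\le2R(1+48Kr/d)\le2R+r/2$. Thus $r\le4R$, and the first claim follows from the definition of $r$. The binomial coefficient is at most $2^{s+4R}$ and at most $(s+1)^{4R}$. ∎

### Piggyback Iterations

Call a method a *piggyback method* if it follows (1) at $x=0$ and sweeps only at the current iterate. The adjoint iteration of [GF02] has this form. For such methods no memory restriction is needed.

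**Corollary 3 (Delay of Piggyback Methods)**
*Assume (6) with $d\ge12$. An accurate piggyback method that makes at most $R$ sweeps per iterate during $P$ revolutions has, whatever its memory,*

$$P\ge\frac{K(T-1)}{1+48KRT/d}.$$

**Proof** On (13) the iterates lie on the cycle, so the phases hit during one revolution are nondecreasing. Consecutive members of a descending chain that belong to the same block must therefore lie in different revolutions. This gives $L_*\le P+K$.

If $P\ge K(T-1)$ we are done. Otherwise apply Proposition 3 with $D=K(T-1)-P$ and $Q=RPT$. Together with (20) it gives $D\le48KRPT/d$. ∎

In high dimension, a piggyback gradient thus needs at least of order $T$ times as many revolutions as the state.

## 7 The Special Case of a Finite Evolution

For an *evolution* we replace (2) by $\varphi(x)=\sum_{t<T}f(z_t(x),x)$ and set $K=1$. We impose the bounds of Assumption **AC** around the points $a_t=z_t(0)$, which need not form a cycle.

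The proof of Proposition 1 now needs neither the initial revolutions nor a truncation. It gives an accurate gradient with $(s+3)B_+$ bits and $\min\{\tau+T,nT\}$ sweeps.

For $K=1$ the problems (13) have $A_{T-1}=0$, so $a_0(x)=0$ for small $x$. The two definitions of $\varphi$ then agree near $x=0$. Hence Theorem 1 and Corollaries 1 and 2 hold for evolutions, with $d=n$. For large $n$ the count becomes exact.

**Corollary 4 (Exact Count for Evolutions)**
*Let $B_->0$ and $48T^2\le n\le l$. Every accurate method for evolutions with at most $(s+1)B_-$ bits needs at least $\tau+T$ sweeps. This is the number used by binomial checkpointing with $s$ checkpoints.*

**Proof** Suppose $Q<\tau+T\le T^2$. By Proposition 4 and the second part of Proposition 5, we have $L_*\le T-1$ with probability at least $1-1/l$. Proposition 3 with $D=1$ and (20) then give $Q\ge n/48\ge T^2$, a contradiction. ∎

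Below the threshold the bound (18) is also sharp for evolutions, up to a constant factor. Projecting the gradient onto $R\le n$ random orthonormal directions takes $RT$ tangent sweeps and a few vectors. Apart from rounding, it achieves $\mathbb E\cos^2=R/n$. This is a version of the forward gradient of [BPS+22]. If $RT\le\tau/2$, then (18) shows that no method with $(s+1)B_-$ bits and $RT$ sweeps can guarantee more than $(3+48R)/n$.

If such a method is unbiased on every problem, then $\mathbb E\langle\hat g,\varphi'(0)\rangle=\|\varphi'(0)\|^2$. On the random problem (13), the Cauchy–Schwarz inequality gives

$$\mathbb E\|\hat g\|^2\ge\frac{n}{3+48R}\,\|\varphi'(0)\|^2 .$$

A second moment proportional to $n/R$ is therefore common to all unbiased black box estimates below the threshold.

## 8 Summary and Conclusion

A gradient with bounded time and memory factors is available at a fixed point, but not uniformly over attracting cycles of growing period. For black box methods at a fixed contraction and tolerance, the best order of work is attained either by the forward mode or by binomial checkpointing. Coded storage, sketching and randomization do not change this. For evolutions with sufficiently many variables they do not save a single sweep.

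Two gaps remain between the bounds. The memory budgets are $(s+1)B_-$ and $(s+3)B_+$. This leaves room for saving two vectors and, when $\delta$ is not small, for lossy compression by a logarithmic factor. For large $K$, the lower bound levels off at $d$ of order $Kr$, whereas the upper bound switches modes at $n$ of order $r$. We have not determined the cost when $K$ is large and $d$ is below order $Kr$.

The results concern access to the step through values, tangents and adjoints. They do not apply when an inverse step is supplied or when the internal structure of the step can be exploited. Any general method that substantially improves on the binomial trade-off in high dimension has to use information of this kind.
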